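# Exact Symbolic Reduction of Büchi Control to Reachability for Generic Systems with Bounded Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Büchi specifications on discrete-time controlled Markov processes with continuous states and finitely many inputs. The symbolic method of Majumdar, Mallik and Soudjani computes a set of almost surely winning states from a finite abstraction. The maximal probability of reaching this set is a lower bound on the optimal satisfaction probability. We give a symbolic test, valid for every such process, which certifies that this bound is *exact* at every state, even against randomized history-dependent policies.

Our main result concerns nonlinear systems on a compact working region, with additive noise whose density is positive on a bounded open set and zero elsewhere. For a set of continuous dynamics that is open and dense in the uniform norm, every sufficiently accurate abstraction passes the test. On a residual set, both approximations of the winning region also converge in volume. This holds for box-shaped noise and specifications built from boxes in general position. It also holds for arbitrary compact specifications, after enlarging them by any small margin outside a countable set. A scalar affine example shows that some dynamics must be excluded: its optimal probability is one, while every abstraction gives the bound zero.

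## 1 Introduction

A controller for a stochastic system is often required to make a good event recur forever. For finite Markov decision processes, this Büchi problem splits into two parts. A graph algorithm finds the states that win with probability one, and the optimal probability from any other state is the maximal probability of reaching them [4, 5].

Majumdar, Mallik and Soudjani [13] carried this method over to continuous state spaces. From a non-probabilistic finite abstraction they compute a set $\underline W$ of almost surely winning states, which gives

$$\sup_\rho P^\rho_s(\square\lozenge B)\ \ge\ \sup_\rho P^\rho_s(\lozenge\underline W). \tag{1}$$

They show that such a decomposition can lose probability. They leave open when it is exact, and when their approximations of the winning region converge.

Our first contribution is a certificate of equality in (1). We tighten the over-approximation of [13] and prove it sound without assuming that an optimal policy exists. One more fixed point then checks whether a path could remain forever between the two approximations. If not, (1) is an equality at every state (Theorem 1).

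Our second contribution shows that, for generic systems $s(k+1)=f(s(k),u(k))+w(k)$ with bounded full-dimensional noise, refinement produces this certificate after finitely many steps. Fix the noise and a specification that either consists of boxes in general position, for box-shaped noise, or has a non-exceptional margin. Then for an open and dense set of continuous $f$, every sufficiently accurate abstraction passes the test (Theorem 2). No stability, controllability or Lipschitz assumption is needed. For these systems, memoryless controllers that are constant on the cells of a finite partition are uniformly $\varepsilon$-optimal. The equality extends to state-based Rabin and parity conditions.

The closest earlier work is the extension of [13] to parity conditions [14], which also proves a lower bound and lists the exact probability as open. Dutreix and Coogan [6] bound satisfaction probabilities by comparing largest and permanent winning components of interval models, and our test is similar in spirit. The controlled version [7] gives no convergence proof for its refinement scheme. Meng and Liu [15] prove completeness relative to a system with additional $L^1$-bounded disturbances. Gracia and Lahijanian [8] prove asymptotic optimality over finite horizons. Without control, Bertrand et al. [2] reduce $\omega$-regular properties to reachability under decisiveness hypotheses. Also without control, stability and bifurcations under bounded noise are studied in [12, 16].

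Our proof of Theorem 1 adapts the end-component argument of [4, 5]. Combining semicontinuity with local perturbations along pseudo-orbits is standard in generic topological dynamics [1]. The additional difficulty here is to make invariance and progress robust together, without changing the noise. We do this with a rapidly oscillating reparametrization of the state.

## 2 Controlled Markov Processes

### 2.1 Preliminaries

We write $|\cdot|$ for the maximum norm on $\mathbb R^n$ and $\lambda$ for Lebesgue measure. Let $A^r=\{y\mid \operatorname{dist}(y,A)\le r\}$, so that $\{y\}^r$ is a closed cube. A *box* is a product of nondegenerate compact intervals.

A *controlled Markov process* (CMP) consists of a Borel space $S$, a finite input set $U$ and a Borel stochastic kernel $T(\cdot\mid s,u)$. A *policy* $\rho$ chooses inputs by universally measurable, possibly randomized, functions of the history [3]. It induces a law $P_s^\rho$ on paths from $s$. A *stationary* policy is a function $S\to U$. Conditionally on the history up to a stopping time, the rest of a path is again generated by a policy.

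### 2.2 Systems with additive noise

Fix a box $\Omega\subset\mathbb R^n$. Let $\mathcal F$ be the separable Banach space of continuous maps $\Omega\times U\to\mathbb R^n$ with the supremum norm. For $f\in\mathcal F$ and a compact *working region* $X\subseteq\Omega$, the CMP $\mathfrak S(f,X)$ evolves by

$$s(k+1)=f(s(k),u(k))+w(k).$$

On leaving $X$ it moves to an absorbing state $\phi$. Throughout, these systems satisfy the following assumption.

**Assumption 1.** The $w(k)$ are i.i.d. with density $t_w$. There is a bounded open set $G$ such that $t_w>0$ almost everywhere on $G$ and $t_w=0$ almost everywhere outside $G$.

This covers the piecewise continuous, compactly supported densities of [13]. Put

$$D=\operatorname{cl}G,\qquad G_h=\{w\mid\operatorname{dist}(w,\mathbb R^n\setminus G)>h\}.$$

Translation is continuous in $L^1$, so $s\mapsto T(\cdot\mid s,u)$ is uniformly continuous on $X$ in total variation.

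## 3 Problem Definition

For Borel sets $B,A\subseteq S$, define

$$V(s)=\sup_\rho P_s^\rho(\square\lozenge B),\qquad R_A(s)=\sup_\rho P_s^\rho(\lozenge A),\qquad W^*=\{s\mid V(s)=1\}.$$

Here $\square\lozenge B$ means that $B$ is visited infinitely often, and $\lozenge A$ means that $A$ is visited. The suprema range over all policies and need not be attained. We call $W^*$ the *maximal winning region*.

For the systems of Sec. 2.2, a *specification* is a pair $(X,B)$ of compact subsets of $\mathbb R^n$ with $X\subseteq\Omega$. The target is $B\cap X$.

**Problem 1 (Exact decomposition).** From a finite abstraction, compute a set $\underline W$, a controller that wins almost surely on it, and a certificate that $V=R_{\underline W}$.

## 4 Finite State Abstraction

A *transition system* consists of a finite partition of $S$ into nonempty Borel *cells*, together with sets of cells $\underline F(q,u)\subseteq\overline F(q,u)$ for each cell $q$ and input $u$. We identify a set of cells with its union.

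**Definition 1 ([13]).** A transition system is an *abstraction* if there is $\varepsilon_0\in(0,1]$ such that, for all cells $q,q'$, all $s\in q$ and all $u\in U$:

- $T(q'\mid s,u)>0$ implies $q'\in\overline F(q,u)$;
- $q'\in\underline F(q,u)$ implies $T(q'\mid s,u)\ge\varepsilon_0$.

Let $\underline B$ be the set of cells contained in the target, and $\overline B$ the set of cells that meet it. We use three operators from [13]:

$$\begin{aligned}
\mathit{Cpre}_F(Y)&=\{q\mid\exists u.\ F(q,u)\subseteq Y\},\\
\mathit{Apre}(Y,Z)&=\{q\mid\exists u.\ \overline F(q,u)\subseteq Y\ \wedge\ \underline F(q,u)\cap Z\ne\emptyset\},\\
\mathit{Upre}(Y,Z)&=\{q\mid\exists u.\ \underline F(q,u)\subseteq Y\ \wedge\ \overline F(q,u)\cap Z\ne\emptyset\}.
\end{aligned}$$

The symbols $\mu$ and $\nu$ denote least and greatest fixed points. Recall that, for monotone $\Psi$, every set $Y$ with $Y\subseteq\Psi(Y)$ is contained in the greatest fixed point.

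## 5 Controller Synthesis and Exactness

This section applies to every CMP and every abstraction of it.

### 5.1 Under-approximation of the winning region

We keep the under-approximation of [13]:

$$\underline W=\nu Y.\,\mu Z.\ \big[\underline B^c\cap(\mathit{Apre}(Y,Z)\cup\mathit{Cpre}_{\overline F}(Z))\big]\cup\big[\underline B\cap\mathit{Cpre}_{\overline F}(Y)\big]. \tag{2}$$

**Proposition 1 ([13, Sec. 5]).** There is a stationary policy $\underline{\mathcal C}$, constant on cells, under which a path from any state of $\underline W$ almost surely stays in $\underline W$ and satisfies $\square\lozenge B$.

### 5.2 Over-approximation of the winning region

Define

$$\overline W=\nu Y.\,\mu Z.\ \mathit{Upre}(Y,Z)\cup\big[\overline B\cap\mathit{Cpre}_{\underline F}(Y)\big]. \tag{3}$$

The formula in [13] additionally keeps every target cell with an $(\overline F\setminus\underline F)$-successor in $Y$. Our set is therefore contained in theirs, and Sec. 7.1 shows that the difference matters.

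**Proposition 2.** There is $\kappa>0$ such that $V\le1-\kappa$ outside $\overline W$. In particular, $\underline W\subseteq W^*\subseteq\overline W$.

*Proof.* Let $Y$ be the set of cells on which the supremum of $V$ is $1$. Choose $\kappa\in(0,1]$ with $V\le 1-\kappa$ outside $Y$. Let $Z$ be the inner fixed point of (3) at $Y$. It suffices to show $Y\subseteq Z$.

Suppose $q\in Y\setminus Z$. Fix any initial state in $q$ and any policy, and let $q_k,u_k$ be the cell and input at time $k$. Let $\tau$ be the first $k$ with $q_k\notin Y$ or $\underline F(q_k,u_k)\not\subseteq Y$.

If $k<\tau$ and $q_k\notin Z$, the fixed point equation gives $q_k\notin\overline B$ and $\overline F(q_k,u_k)\cap Z=\emptyset$. By induction, almost every path with $\tau=\infty$ avoids $B$.

The path leaves $Y$ with probability at least $\varepsilon_0P(\tau<\infty)$. Having done so, it loses with conditional probability at least $\kappa$. The probability of losing is thus at least

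$$P(\tau=\infty)+\kappa\varepsilon_0P(\tau<\infty)\ge\kappa\varepsilon_0 .$$

Hence $V\le1-\kappa\varepsilon_0$ on $q$, contradicting $q\in Y$. ∎

### 5.3 A symbolic test for exactness

We say that the abstraction *passes the test* if the set

$$\Delta=\nu Y.\ (\overline W\setminus\underline W)\cap\mathit{Cpre}_{\underline F}(Y) \tag{4}$$

is empty. This does not require the two approximations to coincide.

**Theorem 1.** Suppose the abstraction passes the test.

(a) Under every policy and from every state, almost every path satisfying $\square\lozenge B$ visits $\underline W$. Consequently $V=R_{\underline W}$ on $S$.

(b) The set $W^*$ is Borel, and a single Borel stationary policy wins almost surely from all of its states.

*Proof.* Fix a policy and an initial state. Let $J$ be the nonempty random set of cells visited infinitely often. Almost surely $q_{k+1}\in\overline F(q_k,u_k)$ for all $k$. By the conditional Borel–Cantelli lemma [9], almost surely $\underline F(q,u)\subseteq J$ for every pair $(q,u)$ that occurs infinitely often. On such paths $J\subseteq\mathit{Cpre}_{\underline F}(J)$. Since $\Delta=\emptyset$, this gives

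$$J\subseteq\overline W\ \Longrightarrow\ J\cap\underline W\neq\emptyset. \tag{5}$$

(a) Consider such a path that satisfies $\square\lozenge B$, and let $Z$ be the inner fixed point of (3) at $Y=J$. After some time, only pairs that recur infinitely often are used. A cell in which $B$ is visited after that time belongs to $\overline B\cap\mathit{Cpre}_{\underline F}(J)\subseteq Z$. Going backwards from these visits and using $\mathit{Upre}(J,Z)\subseteq Z$, we obtain $J\subseteq Z$. Hence $J\subseteq\overline W$, and (5) applies.

This proves $V\le R_{\underline W}$. Switching to $\underline{\mathcal C}$ on reaching $\underline W$ gives the reverse inequality.

(b) Define the decreasing Borel functions

$$v_0=\mathbf 1_{\overline W},\qquad v_{j+1}(s)=\mathbf 1_{\overline W}(s)\max_u\int v_j\,dT(\cdot\mid s,u).$$

Then $v_j$ is the maximal probability of staying in $\overline W$ up to time $j$. Let $H=\bigcap_j\{v_j=1\}$. Proposition 2 gives $1-V\ge\kappa(1-v_j)$, so $W^*\subseteq H$.

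Let $s\in H$. As $U$ is finite, some input satisfies $\int v_j\,dT(\cdot\mid s,u)=1$ for infinitely many $j$, and hence for all $j$. This means $T(H\mid s,u)=1$. Use the first such input on $H\setminus\underline W$, use $\underline{\mathcal C}$ on $\underline W$, and use a fixed input elsewhere.

This policy is Borel, and paths from $H$ almost surely stay in $H\subseteq\overline W$. By (5) they reach $\underline W$, and so they win. Thus $H=W^*$. ∎

## 6 Exactness for Generic Dynamics

We now turn to the systems of Sec. 2.2. In every transition system, $\phi$ is a separate cell with $\underline F(\phi,u)=\overline F(\phi,u)=\{\phi\}$. It belongs to neither $\underline W$ nor $\overline W$.

### 6.1 Accurate abstractions and the main result

**Definition 2.** A transition system is *$h$-accurate for $f$* if its cells in $X$ have diameter at most $h$, and the following hold for each such cell $q$, each $s\in q$ and each $u$. Here $\phi$ is read as $\mathbb R^n\setminus X$.

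- **(A1)** Every $q'\in\overline F(q,u)$ meets $(f(s,u)+D)^h$.
- **(A2)** Every $q'$ that meets $f(s,u)+G_h$ in positive measure belongs to $\underline F(q,u)$.

The construction of [13, Sec. 6] yields $h$-accurate abstractions for every $h>0$. Take sufficiently small cells and compact sets $\Phi\supseteq f(\operatorname{cl}q,u)$ of diameter at most $h/2$. Let $\overline F(q,u)$ consist of the cells meeting $\Phi+D$. Let $\underline F(q,u)$ consist of those meeting $\{y\mid y-\Phi\subseteq\operatorname{cl}G_{h/2}\}$ in positive measure.

For $s\in\operatorname{cl}q$, the latter set lies between $f(s,u)+G_h$ and $f(s,u)+G$. Conditions (A1) and (A2) follow, and continuity of $T$ on $\operatorname{cl}q$ supplies $\varepsilon_0$.

**Definition 3.** Let $D$ be a box with side lengths $d_i$, and let $X$ and $B$ be finite unions of boxes. Let $I_i$ and $J_i$ be the sets of endpoints, in coordinate $i$, of the boxes of $X$ and of $B$ respectively. The specification is *in general position* if, for each $i$, we have $I_i\cap J_i=\emptyset$ and no two elements of $I_i\cup J_i$ differ by $d_i$.

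**Theorem 2.** Let Assumption 1 hold, and let $(X,B)$ be of one of the following kinds.

- **(S1)** $D$ is a box, and $X,B$ are finite unions of boxes in general position.
- **(S2)** $(X,B)=(X_0^t,B_0^t)$, where $X_0,B_0$ are compact, $X_0^{t_0}\subseteq\Omega$, and $t\in(0,t_0)$ lies outside a countable set determined by $X_0,B_0,G,\Omega,U$.

Then there is an open dense set $\mathcal F^\circ\subseteq\mathcal F$ with the following properties.

(a) For each $f\in\mathcal F^\circ$ there is $h_0>0$ such that every $h_0$-accurate abstraction of $\mathfrak S(f,X)$ passes the test. For each of these abstractions,

$$\sup_\rho P_s^\rho(\square\lozenge B)=\sup_\rho P_s^\rho(\lozenge\underline W)\qquad\text{for all }s\in X .$$

(b) For each $f\in\mathcal F^\circ$, we have $\lambda(\overline W\setminus W^*)\to0$ along any $h$-accurate abstractions with $h\to0$.

(c) For each $f$ in a dense $G_\delta$ subset of $\mathcal F^\circ$, we also have $\lambda(W^*\setminus\underline W)\to0$.

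Being open and dense, $\mathcal F^\circ$ contains a dense set of polynomial dynamics. The following consequence of the test applies to every $f\in\mathcal F^\circ$. It is proved in the appendix.

**Proposition 3.** Suppose some abstraction of $\mathfrak S(f,X)$ passes the test. For every $\varepsilon>0$ there is a stationary policy $\mathcal C$, constant on the cells of a finite partition, with $P_s^{\mathcal C}(\square\lozenge B)\ge V(s)-\varepsilon$ for all $s$.

### 6.2 The limits of the two approximations

Define

$$\underline m(f)=\lim_{h\downarrow0}\ \inf\lambda(\underline W),\qquad\overline m(f)=\lim_{h\downarrow0}\ \sup\lambda(\overline W).$$

The infimum and supremum range over all transition systems that are $h$-accurate for $f$, whether or not they are abstractions. Both limits are monotone. Accurate abstractions exist, so $\underline m\le\overline m$ by Proposition 2. We write $\underline m(f;X,B)$ and $\overline m(f;X,B)$ when the specification varies.

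**Lemma 1.** On $\mathcal F$, the function $\underline m$ is lower semicontinuous and $\overline m$ is upper semicontinuous.

*Proof.* If $\|f-g\|\le h$, a transition system that is $h$-accurate for $g$ is $2h$-accurate for $f$. So $\underline m(g)$ is at least the infimum for $f$ at accuracy $2h$, and $\overline m(g)$ is at most the corresponding supremum. ∎

**Lemma 2.** Let $N\subseteq X$ be compact. Call $(y,u)\in N\times U$ *safe* if $f(y,u)+D\subseteq\operatorname{int}N$. Suppose that for every $y\in N$ there are safe pairs $(p_0,u_0),\dots,(p_m,u_m)$ with

$$p_0=y,\qquad p_{j+1}\in f(p_j,u_j)+G\quad(j<m),\qquad p_m\in\operatorname{int}B .$$

Then $N\subseteq\underline W$ for all sufficiently accurate transition systems. In particular, $\underline m(f)\ge\lambda(N)$.

*Proof.* Let $Y$ be the set of cells meeting $N$, and let $Z$ be the inner fixed point of (2) at $Y$. We claim that each $y\in N$ has a radius $r>0$ such that, in every $r$-accurate transition system, each cell $q\subseteq X$ meeting $\{y\}^r$ belongs to $Z$. We use induction on $m$.

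Take $s\in q\cap\{y\}^r$. For small $r$, safety gives $(f(s,u_0)+D)^r\subseteq N$. By (A1), $\overline F(q,u_0)\subseteq Y$. If $m=0$, then $q\subseteq B$ for small $r$, and so $q\in Z$.

If $m>0$, let $r'$ be the radius obtained for $p_1$. For small $r\le r'$, the cube $\{p_1\}^r$ lies in $N\cap(f(s,u_0)+G_r)$. Some cell meets this cube in positive measure. That cell belongs to $\underline F(q,u_0)$ by (A2), and to $Z$ by induction. Hence $q\in\mathit{Apre}(Y,Z)\subseteq\mathit{Cpre}_{\overline F}(Y)$. So $q\in Z$, whether or not $q\in\underline B$.

Finitely many of the cubes $\{y\}^r$ cover $N$. For accuracy below all their radii, $Y\subseteq Z$ and hence $Y\subseteq\underline W$. ∎

Below, $\omega(d)$ is the supremum of $|f(y,u)-f(y',u)|$ over all $u$ and all $|y-y'|\le d$.

**Lemma 3.** Consider transition systems that are $h_k$-accurate for $f$, with $h_k\to0$ and $\overline W_k\ne\emptyset$. After passing to a subsequence, there is a compact set $E\subseteq X\times U$, with projection $M\subseteq X$, such that:

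(i) $\limsup_k\lambda(\overline W_k)\le\lambda(M)$.

(ii) For $(y,u)\in E$, we have $\lambda((f(y,u)+G)\setminus\overline W_k)\to0$ and $f(y,u)+D\subseteq M$.

(iii) For every $y\in M$ and $\theta>0$ there is a *$\theta$-chain from $y$*. This is a sequence $(y_0,u_0),\dots,(y_m,u_m)$ in $E$ such that, with $c_j=f(y_j,u_j)$,

$$y_0=y,\qquad y_{j+1}\in(c_j+D)^\theta\quad(j<m),\qquad(c_m+D)\cap B^\theta\ne\emptyset .$$

*Proof.* In the $k$-th system, call $(q,u)$ *admissible* if $q\in\overline W_k$ and $\underline F(q,u)\subseteq\overline W_k$. By (3), every cell of $\overline W_k$ has an admissible input. Let $E_k$ be the closure of the union of the sets $q\times\{u\}$ over admissible pairs.

Give $U$ the discrete metric. Pass to a subsequence along which $E_k$ converges to a compact set $E$, at Hausdorff distance $e_k\to0$. Then $\operatorname{cl}\overline W_k$ converges to $M$, which proves (i).

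For $(y,u)\in E$, choose $s_k\to y$ in cells for which $u$ is admissible. By (A2), $\overline W_k$ covers $f(s_k,u)+G_{h_k}$ up to a null set. These translates eventually contain any given compact subset of $f(y,u)+G$. This gives the first part of (ii). Every open cube in $f(y,u)+G$ therefore meets $\overline W_k$ for large $k$, which gives the second part.

For (iii), put $y_0=y$ and choose $u_0$ with $(y_0,u_0)\in E$. Fix $k$ with $e_k<1$ and $2h_k+2e_k+\omega(e_k)\le\theta$. Since $c_0+D\subseteq M$, some cell $q_1\in\overline W_k$ lies in $(c_0+D)^{e_k+h_k}$.

By (3), there is a sequence $q_1,u_1,\dots,q_m,u_m,q_{m+1}$, with $m\ge0$, in which each $(q_j,u_j)$ is admissible, $q_{j+1}\in\overline F(q_j,u_j)$, and $q_{m+1}\in\overline B$. For $1\le j\le m$, choose $(y_j,u_j)\in E$ with $y_j$ within $e_k$ of a point of $q_j$. By (A1),

$$q_{j+1}\subseteq(c_j+D)^{2h_k+\omega(e_k)}\qquad(1\le j\le m).$$

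So these pairs form a $\theta$-chain. ∎

### 6.3 Perturbing the dynamics

Lemma 3 gives invariance without slack and paths with small jumps. Lemma 2 needs strict invariance and actual paths. To pass from one to the other, we first isolate what is needed from the specification.

**Definition 4.** Write $(X,B)\preceq(X',B')$ if $X\subseteq X'$ and the following holds. For every $\gamma>0$ there are $r\in(0,\gamma]$ and a continuous map $\zeta:\mathbb R^n\to\mathbb R^n$, with $|\zeta(c)-c|\le\gamma$ for all $c$, such that:

- **(P1)** if $c^\circ+D\subseteq X$ and $|c-c^\circ|\le r$, then $\zeta(c)+D\subseteq\operatorname{int}X'$;
- **(P2)** if $c+D$ meets $B^r$, then $\zeta(c)+D$ meets $\operatorname{int}B'$.

For $t<t'$ we have $(X_0^t,B_0^t)\preceq(X_0^{t'},B_0^{t'})$: take $\zeta$ to be the identity and $r<t'-t$. The next lemma is proved in the appendix.

**Lemma 4.** Every specification of kind (S1) satisfies $(X,B)\preceq(X,B)$.

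The central step constructs two perturbations of $f$. The first oscillates so quickly that invariance for it forces invariance with slack for $f$. The second uses this slack to turn chains into paths.

**Lemma 5.** Let $(X,B)\preceq(X',B')$, $f\in\mathcal F$ and $\varepsilon,\delta>0$. There are $g,f'\in\mathcal F$, both at distance less than $\varepsilon$ from $f$, such that

$$\underline m(f';X',B')\ \ge\ \overline m(g;X,B)-\delta .$$

*Proof.* Extend $f$ to $\mathbb R^n\times U$ by coordinatewise projection onto $\Omega$. This preserves $\omega$. Choose $a>0$ with $a+\omega(2a)<\varepsilon$. Put $\gamma=a/4$ and take $r,\zeta$ from Definition 4. Then choose $\theta\in(0,r]$ with $\omega(2\theta)\le r$.

*Step 1: the oscillating system.* Choose a finite set $\Gamma\subset G$ with $D\subseteq\Gamma^{\theta/2}$, and $\ell\in(0,\theta/2]$ with $\Gamma^\ell\subseteq G$. Define

$$\xi(y)=\big(\sin(\pi y_i/\ell)\big)_{i=1}^n,\qquad\psi(y)=y+a\,\xi(y),\qquad g(y,u)=f(\psi(y),u).$$

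Then $\|g-f\|\le\omega(a)<\varepsilon$.

On any interval $[z-\ell,z+\ell]$, the function $x+a\sin(\pi x/\ell)$ takes a value at least $z+a-\ell$ and a value at most $z-a+\ell$. The intermediate value theorem in each coordinate gives $\psi(\{z\}^\ell)\supseteq\{z\}^{a-\ell}$ for every $z\in\mathbb R^n$. Applying this at the points of $c+\Gamma$ yields

$$\psi(c+D)\supseteq(c+D)^{a-\theta}\qquad\text{for all }c\in\mathbb R^n. \tag{6}$$

If $\overline m(g;X,B)=0$, take $f'=f$. Otherwise apply Lemma 3 to $g$, along a sequence with $\lambda(\overline W_k)\to\overline m(g;X,B)$. We obtain $E$ and $M$ with $\lambda(M)\ge\overline m(g;X,B)$. Define the compact sets

$$C=g(E),\qquad K=C+D\subseteq M .$$

We claim that

$$\text{for every }z\in K^{a+\theta}\text{ there is }u\text{ with }f(z,u)\in C^r. \tag{7}$$

Indeed, $z$ is within $2\theta$ of a point of $K^{a-\theta}$. By (6), that point is $\psi(y)$ for some $y\in K$. Choose $u$ with $(y,u)\in E$. Then $f(\psi(y),u)\in C$, and $\omega(2\theta)\le r$ proves the claim.

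By (P1) and $r+\gamma\le a/2$, we also have

$$\zeta(c)+D\subseteq K^{a/2}\cap\operatorname{int}X'\qquad\text{for all }c\in C^r. \tag{8}$$

*Step 2: finitely many waypoints.* Since $C^r$ is compact and $G$ is open, there is a finite set $\Lambda\subseteq K^{a/2}\cap\operatorname{int}X'$ that meets $\zeta(c)+G$ for every $c\in C^r$.

For each $p\in\Lambda$, choose a point of $K$ within $a/2$ of $p$, and a $\theta$-chain $(y_j,u_j)_{j=0}^m$ for $g$ from that point. Write $c_j=g(y_j,u_j)\in C$. Put $p_0=p$, and for $1\le j\le m$ choose

$$p_j\in\zeta(c_{j-1})+G\quad\text{with}\quad|p_j-y_j|<a .$$

The point $y_j$ is within $\theta+\gamma\le a/2$ of $\zeta(c_{j-1})+D$. So the possible choices of $p_j$ form a nonempty open set. We can therefore make all the points $p_j$, over all these chains, pairwise distinct. Call them *waypoints*.

Each waypoint $p=p_j$ lies in $K^{a/2}\cap\operatorname{int}X'$. It has a *partner* $\hat p=y_j\in K^\theta$ with $|p-\hat p|<a$.

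*Step 3: the second system.* Choose $\eta>0$ with $\lambda(K^{a+\eta}\setminus K^a)\le\delta$, and put

$$\alpha(y)=\min\{1,\operatorname{dist}(y,K^a)/\eta\}.$$

Choose pairwise disjoint cubes $Q_p\subseteq K^a\cap\{\hat p\}^a$ centred at the waypoints. Choose continuous functions $\beta_p:\mathbb R^n\to[0,1]$ that vanish outside $Q_p$ and satisfy $\beta_p(p)=1$. Define

$$\psi'(y)=y+a\,\alpha(y)\xi(y)+\sum_p\beta_p(y)\big(\psi(\hat p)-y\big),\qquad f'(y,u)=\zeta\big(f(\psi'(y),u)\big).$$

On $K^a$ outside the cubes, $\psi'$ is the identity. For $y\in Q_p$, the point $\psi'(y)$ lies on the segment from $y$ to $\psi(\hat p)$. Both ends belong to the convex set $\{\hat p\}^a\subseteq K^{a+\theta}$. Hence

$$\psi'(K^a)\subseteq K^{a+\theta},\qquad\psi'(p)=\psi(\hat p),\qquad\psi'=\psi\ \text{ where }\alpha=1. \tag{9}$$

Also $|\psi'(y)-y|\le2a$ everywhere, so $\|f'-f\|\le\gamma+\omega(2a)<\varepsilon$.

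*Step 4: applying Lemma 2.* Let

$$N=(K^a\cap X')\cup\{y\in M\mid\alpha(y)=1\}.$$

This is a compact subset of $X'$. Since $M\setminus N\subseteq K^{a+\eta}\setminus K^a$, we have $\lambda(N)\ge\lambda(M)-\delta$. The right-hand side of (8) lies in $\operatorname{int}N$.

Every $y\in N$ has an input $u$ with $c=f(\psi'(y),u)\in C^r$. For $y\in K^a$ this follows from (7) and (9). Otherwise, take $u$ with $(y,u)\in E$ and use $\psi'(y)=\psi(y)$. By (8), the pair $(y,u)$ is safe for $f'$.

The set $f'(y,u)+G=\zeta(c)+G$ contains some $p_0\in\Lambda$. Along the chain of $p_0$, (9) gives $f'(p_j,u_j)=\zeta(c_j)$. So all pairs $(p_j,u_j)$ are safe, and $p_{j+1}\in f'(p_j,u_j)+G$.

Finally, $c_m+D$ meets $B^\theta\subseteq B^r$. By (P2) and $D=\operatorname{cl}G$, the set $\zeta(c_m)+G$ contains a point of $\operatorname{int}B'$. This point lies in $N$, so it too has a safe input. Lemma 2 now gives

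$$\underline m(f';X',B')\ge\lambda(N)\ge\overline m(g;X,B)-\delta. \qquad ∎$$

### 6.4 Proof of Theorem 2

**Density.** For a nonempty open set $\mathcal O\subseteq\mathcal F$, let $b(\mathcal O;X,B)=\sup_{f\in\mathcal O}\underline m(f;X,B)$. We claim that $(X,B)\preceq(X',B')$ implies

$$0\ \le\ \inf_{g\in\mathcal O}(\overline m-\underline m)(g;X,B)\ \le\ b(\mathcal O;X',B')-b(\mathcal O;X,B). \tag{10}$$

Fix $\delta>0$. By Lemma 1, the part of $\mathcal O$ on which $\underline m(\cdot\,;X,B)>b(\mathcal O;X,B)-\delta$ is open and nonempty. Lemma 5 provides $g$ and $f'$ in this part with

$$\overline m(g;X,B)\le\underline m(f';X',B')+\delta\le b(\mathcal O;X',B')+\delta .$$

Subtracting $\underline m(g;X,B)$ and letting $\delta\to0$ proves (10).

In case (S1), Lemma 4 shows that the infimum in (10) is zero for every $\mathcal O$.

In case (S2), (10) shows that $t\mapsto b(\mathcal O;X_0^t,B_0^t)$ is nondecreasing, so it has countably many discontinuities. Exclude these for every $\mathcal O$ in a countable base of $\mathcal F$. For each remaining $t$, letting $t'\downarrow t$ shows that the infimum is zero on every basic open set.

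In both cases, the set

$$\mathcal F_\delta=\{f\mid\overline m(f)-\underline m(f)<\delta\}$$

is dense for every $\delta>0$. It is open by Lemma 1. We take $\mathcal F^\circ=\mathcal F_{\lambda(G)}$.

**Part (a).** Let $f\in\mathcal F^\circ$. Since $\lambda(G_h)\uparrow\lambda(G)$ as $h\downarrow0$, for small $h$ every $h$-accurate abstraction satisfies

$$\lambda(\overline W\setminus\underline W)<\lambda(G_h).$$

Suppose $q\in\Delta$. Then $\underline F(q,u)\subseteq\Delta$ for some $u$. By (A2), $\Delta\subseteq\overline W\setminus\underline W$ covers a translate of $G_h$ up to a null set, which is impossible. So the test is passed, and Theorem 1 applies.

**Part (b).** Fix an abstraction whose under-approximation $W_0$ satisfies $\lambda(W_0)>\overline m(f)-\lambda(G)$. Consider $h_k$-accurate abstractions with $h_k\to0$. We may assume $\overline W_k\neq\emptyset$ and pass to a subsequence as in Lemma 3. Since $W_0\subseteq W^*\subseteq\overline W_k$, Lemma 3(ii) gives, for $(y,u)\in E$,

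$$\lambda\big((f(y,u)+G)\setminus W_0\big)\le\limsup_k\lambda(\overline W_k\setminus W_0)\le\overline m(f)-\lambda(W_0)<\lambda(G).$$

Thus $T(W_0\mid y,u)>0$ on $E$. By continuity and compactness, it is bounded away from zero there.

The Borel policy that chooses the first $u$ with $(y,u)\in E$ stays in $M$ and reaches $W_0$ almost surely. Hence $M\subseteq W^*$, and Lemma 3(i) gives $\lambda(\overline W_k\setminus W^*)\to0$. Every sequence has such a subsequence, which proves (b).

**Part (c).** By Baire's theorem [10], $\bigcap_j\mathcal F_{1/j}$ is a dense $G_\delta$. On it $\overline m=\underline m$, so $\lambda(\overline W\setminus\underline W)\to0$. ∎

### 6.5 Rabin and parity specifications

A state-based Rabin condition on $\mathfrak S(f,X)$ has the form $\varphi=\bigvee_{i=1}^L(\lozenge\square X_i\wedge\square\lozenge B_i)$, with $X_i\subseteq X$. Here $\lozenge\square X_i$ means that the path eventually stays in $X_i$. Parity conditions are a special case.

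**Corollary 1.** Let each $(X_i,B_i)$ be of kind (S1) or (S2). For $f$ in an open dense subset of $\mathcal F$, and for all sufficiently accurate abstractions of the systems $\mathfrak S(f,X_i)$, the sets $\underline W_i$ given by (2) satisfy

$$\sup_\rho P_s^\rho(\varphi)=\sup_\rho P_s^\rho\big(\lozenge(\underline W_1\cup\dots\cup\underline W_L)\big)\qquad\text{for all }s\in X .$$

*Proof.* Intersect the $L$ open dense sets of Theorem 2, so that all $L$ tests are passed. Fix a policy, an index $i$ and a time $k$. Conditionally on the history up to $k$, the remaining path, stopped on leaving $X_i$, is a path of $\mathfrak S(f,X_i)$ under some policy.

By Theorem 1(a), almost every path that stays in $X_i$ from time $k$ and satisfies $\square\lozenge B_i$ visits $\underline W_i$. A countable union over $i$ and $k$ proves "$\le$". Proposition 1 proves "$\ge$". ∎

For these systems, $L$ Büchi fixed points therefore suffice in place of the parity game of [14].

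## 7 Examples

### 7.1 A drifting system

Let $s(k+1)=s(k)+w(k)$, with $w(k)$ uniform on $[0,1]$ and $X=B=[0,2]$. Then $V=0$.

Partition $X$ into nondegenerate intervals. The probability of remaining in a cell is positive in its interior and tends to zero at its right end. Every cell is therefore its own $(\overline F\setminus\underline F)$-successor. The over-approximation of [13] equals $X$ at every resolution.

In contrast, (3) is empty for every such abstraction that is $h$-accurate with $h<1/2$. Otherwise, by (A2), the rightmost cell of $\overline W$ would have an $\underline F$-successor outside $\overline W$.

### 7.2 A system for which no abstraction is exact

Let $X=[-3,7]$, $B=[6,6.5]$, $U=\{0,1\}$ and

$$f(s,0)=0,\qquad f(s,1)=7-s .$$

Let the noise be uniform on $[-\sigma,\sigma]$, for any $\sigma\in[1,2]$. This specification is in general position.

The optimal probability is one. We use summable risks, a device familiar from countable Markov decision processes [11]. In round $j$, apply input $0$ until the state lies in $(\sigma-\delta_j,\sigma)$, where $0<\delta_j\le1$. Then apply input $1$ once. This step enters $B$ with probability at least $1/8$ and leaves $X$ with probability at most $\delta_j$. Almost every path that stays in $X$ visits $B$ infinitely often. Since $\sum_j\delta_j$ can be arbitrarily small, $V=1$ on $X$.

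However, no policy wins almost surely. To reach $B$ from $(-\sigma,\sigma)$, input $1$ must be applied at some $s$ in this interval. Doing so leaves $X$ with probability $(\sigma-s)/(2\sigma)>0$. An almost surely winning policy could therefore never use input $0$. Under input $1$ alone,

$$s(k+2)=s(k)-w(k)+w(k+1),$$

and this random walk leaves $X$ almost surely.

Thus $\underline W=\emptyset$ for every abstraction, and the two sides of (1) are $1$ and $0$. Theorem 2 cannot hold for all $f$, even among affine maps. Nor can genericity of $f$ be replaced by genericity of the noise level.

A small change of $f$ does remove the gap. For $f(s,1)=7-\varepsilon-s$ with $0<\varepsilon\le1/2$, input $1$ is safe on $(\sigma-\varepsilon,\sigma)$. Lemma 2 with $N=X$ then gives $\underline W=X$ for all sufficiently accurate abstractions.

## 8 Future Work

Our genericity is topological and refers to the uniform norm. Smooth and measure-theoretic versions are not proved here. We give no a priori bound on $h_0$, although the test recognizes when refinement can stop. We also give no computable error bound for the remaining reachability problem. Finally, Theorem 2 does not cover specifications that need a product with an automaton, where one perturbation would have to serve all automaton states.

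## Appendix

### A.1 Proof of Proposition 3

Let $\tau$ be the hitting time of $\underline W$. For $\beta\in(0,1)$, put $v_\beta(s)=\sup_\rho\mathbb E_s^\rho[\beta^\tau]$, with $\beta^\infty=0$. By discounted dynamic programming [3], $v_\beta$ is Borel, equals $1$ on $\underline W$ and $0$ at $\phi$, and satisfies on $X\setminus\underline W$

$$v_\beta(s)=\beta\max_uQ_\beta(s,u),\qquad Q_\beta(s,u)=\int v_\beta\,dT(\cdot\mid s,u).$$

As $\beta\uparrow1$, $v_\beta$ increases to $R_{\underline W}$, which equals $V$ by Theorem 1. Continuity of $T$ in total variation makes the functions $Q_\beta(\cdot,u)$ equicontinuous on the compact set $X$. The convergence is therefore uniform. Fix $\beta$ with $v_\beta\ge V-\varepsilon/2$.

Subdivide the cells of $X\setminus\underline W$ into finitely many pieces on which every $Q_\beta(\cdot,u)$ varies by at most $\varepsilon(1-\beta)/4$. On each piece, let $\mathcal C$ use an input that maximizes $Q_\beta$ at one of its points. On $\underline W$, let $\mathcal C=\underline{\mathcal C}$. Outside $\underline W$ we then have

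$$v_\beta(s)\le\beta\,Q_\beta(s,\mathcal C(s))+\varepsilon(1-\beta)/2 .$$

Iterating up to time $\tau$ gives

$$v_\beta(s)\le\mathbb E_s^{\mathcal C}[\beta^\tau]+\varepsilon/2\le P_s^{\mathcal C}(\square\lozenge B)+\varepsilon/2. \qquad ∎$$

### A.2 Proof of Lemma 4

Definition 4 is unaffected by translating $D$, so assume $D=\prod_i[0,d_i]$. In coordinate $i$, define

$$\begin{aligned}
A_i^+&=I_i\cup\{e-d_i\mid e\text{ is a lower endpoint of a box of }B\},\\
A_i^-&=(I_i-d_i)\cup\{e\mid e\text{ is an upper endpoint of a box of }B\}.
\end{aligned}$$

General position makes these finite sets disjoint. Choose a Lipschitz function $\chi_i:\mathbb R\to[-1,1]$ that equals $1$ near $A_i^+$ and $-1$ near $A_i^-$. Let $\zeta$ act coordinatewise by $\zeta_i(x)=x+2r\chi_i(x)$.

For small $r\le\gamma/2$, the map $\zeta_i$ is nondecreasing. It sends $e-r$ to $e+r$ for $e\in A_i^+$, and $e+r$ to $e-r$ for $e\in A_i^-$. Hence

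$$x\ge e-r\Rightarrow\zeta_i(x)>e\quad(e\in A_i^+),\qquad x\le e+r\Rightarrow\zeta_i(x)<e\quad(e\in A_i^-). \tag{11}$$

For (P1), the hyperplanes $x_i=e$ with $e\in I_i$ cut $\mathbb R^n$ into finitely many closed pieces $Q=\prod_i[e_i,e_i']$, possibly unbounded. A piece whose interior meets $X$ is contained in $X$.

Suppose $Q$ meets $\zeta(c)+D$. Then $e_i-d_i\le\zeta_i(c_i)\le e_i'$ for all $i$, so (11) gives $e_i-d_i+r<c_i<e_i'-r$. Therefore $e_i-d_i<c_i^\circ<e_i'$. This means that $c^\circ+D\subseteq X$ meets $\operatorname{int}Q$, and so $Q\subseteq X$. All pieces that meet $\zeta(c)+D$ thus lie in $X$, and hence $\zeta(c)+D\subseteq\operatorname{int}X$.

For (P2), suppose $c+D$ meets $B^r$. Then some box $\prod_i[e_i,e_i']$ of $B$ satisfies $e_i-d_i-r\le c_i\le e_i'+r$ for all $i$. By (11), $e_i-d_i<\zeta_i(c_i)<e_i'$. So $\zeta(c)+D$ meets the interior of this box. ∎
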